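# Larger convergence domains for the general modulus-based synchronous multi-splitting iteration method for linear complementarity problems of H₊-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**—The general modulus-based synchronous multi-splitting (GMSM) method is studied for linear complementarity problems with an H₊-matrix $A$. The usual analysis compares successive errors entry by entry. We estimate instead the sum of the squared errors in each component. For H-splittings and arbitrary weights, this replaces the usual test matrix by one that is never larger and can be strictly smaller. For parameter matrices with $\Omega_2=\omega D_A\Omega_1$, $0<\omega\le1$, a second criterion uses only two weighted row-sum bounds, one of them a bound $\mu<1$ for the Jacobi matrix. Over all splittings obeying these bounds, it gives the exact convergence threshold if $\omega^2\ge1-\mu$, and the exact worst-case convergence factor if $\omega^2\ge1-\mu^2$. For H-compatible splittings that keep the diagonal and have overlap $r$, the required lower bound on $\omega$ decays geometrically in $r$, at a rate that is optimal in the worst case.

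**Keywords**—linear complementarity problem; modulus-based method; multi-splitting; convergence domain; overlap

## I. INTRODUCTION

Given $A\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem LCP$(q,A)$ asks for a vector $z$ with

$$z\ge0,\qquad Az+q\ge0,\qquad z^T(Az+q)=0,\tag{1}$$

where inequalities are understood entrywise.

Problem (1) models contact, obstacle and equilibrium problems (see [1]). Bai [2] introduced the modulus-based matrix splitting method for it. Zhang and Ren [3] extended the theory to H-splittings, and Li [4] allowed two positive diagonal parameter matrices $\Omega_1,\Omega_2$. Bai and Zhang [5] obtained a parallel method from the multi-splittings of O'Leary and White [6], and its analysis was refined in [7–9]. Xue and Wang [10] combined [4] and [5] into the GMSM method, which uses splittings $A\Omega_1=M_k-N_k$ and weights $E_k$, $k=1,\dots,l$. See [11] for a survey and [12] for Schwarz-type splittings.

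For H₊-matrices, the explicit convergence conditions known to us for this method rest on the estimate $|x^{(m+1)}-x^*|\le L|x^{(m)}-x^*|$, where

$$L=\sum_{k=1}^lE_k\langle\Omega_2+M_k\rangle^{-1}\big(|N_k|+|\Omega_2-A\Omega_1|\big).\tag{2}$$

The most that this estimate gives is the test $\rho(L)<1$, which for $l=1$ is [13, Theorem 4.4]. For $l=1$ there are also sign-dependent tests on products such as $(\Omega_2+M_1)^{-1}N_1$, in a norm [2] or entry by entry [13, Theorem 4.1]. We do not claim to contain those tests, but we cover cases that no entrywise one-step estimate can reach.

The test $\rho(L)<1$ does not reward good splittings. Let $D$ be the diagonal of $A\Omega_1$, and let $\rho_J$ be the spectral radius of the absolute Jacobi matrix of $A$. Suppose that $\Omega_2=\omega D$ with $0<\omega\le1$, and that the splittings are H-compatible and keep the diagonal. Then the test requires $\omega>\rho_J$, however small the $N_k$ are.

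In this paper we go beyond this test.

- Theorem 3.1 replaces $L$ by a matrix $\widehat L\le L$, for all H-splittings and weights. It contains the main theorem of [10] once that theorem is corrected, as it must be, to use a common scaling. In the setting just described with $l=1$, it lowers the bound to $\omega>\rho(\langle M_1\rangle^{-1}|N_1|)$.
- Theorem 3.4 treats arbitrary splittings when $\Omega_2=\omega D$, $0<\omega\le1$. Its threshold and its convergence factor are exact in the worst case, in the ranges of $\omega$ given in the abstract.
- In the setting just described with overlap $r$, Corollary 3.5 shows that $\omega(1+\omega)^{r+1}>\rho_J^{r+1}/(1-\rho_J)$ suffices. In the worst case this is sharp up to the factor $1-\rho_J$.

The proofs adapt the passivity and small-gain arguments of feedback theory [14, 15]. Theorem 3.4 regards the iteration as an inexact modulus method, a viewpoint used by Dong and Jiang [16] for symmetric positive definite matrices.

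Section II collects notation and lemmas. Section III recalls the method and proves the convergence and sharpness results. Section IV concludes.

## II. PRELIMINARIES

For a square matrix $X$, let $|X|$, $D_X$ and $\rho(X)$ be its entrywise absolute value, diagonal part and spectral radius. Its comparison matrix is $\langle X\rangle=|D_X|-|X-D_X|$. We put $D_X^-=\max(-D_X,0)$ and $e=(1,\dots,1)^T$.

**Definition 2.1** A matrix $X$ is

(1) a Z-matrix if its off-diagonal entries are nonpositive;

(2) an M-matrix if it is a nonsingular Z-matrix with $X^{-1}\ge0$;

(3) an H₊-matrix if $\langle X\rangle$ is an M-matrix and $X$ has a positive diagonal.

A splitting $X=M-N$ is an H-splitting if $\langle M\rangle-|N|$ is an M-matrix. It is H-compatible if $\langle M\rangle-|N|=\langle X\rangle$. For an H₊-matrix $A$, problem (1) has a unique solution $z^*$ for every $q$ (see [1]).

**Lemma 2.1** ([17]) (1) A Z-matrix $X$ is an M-matrix if and only if $Xu>0$ for some $u>0$.

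(2) If $X$ is an M-matrix and $X'\ge X$ is a Z-matrix, then $X'$ is an M-matrix and $X'^{-1}\le X^{-1}$.

(3) Let $T\ge0$. Then $\rho(T)$ is an eigenvalue with a nonnegative eigenvector, and $\rho(T)<\mu$ if and only if $Tu<\mu u$ for some $u>0$. If $0\le T'\le T$, then $\rho(T')\le\rho(T)$, strictly so when $T$ is irreducible and $T'\ne T$.

Fix an integer $m_0\ge0$. For a real sequence $a$, put $\|a\|=(\sum_{m=0}^{m_0}a_m^2)^{1/2}$. For a sequence of vectors $a$, let $[a]$ be the vector with entries $\|a_j\|$. Then $[a+b]\le[a]+[b]$ and $[Xa]\le|X|[a]$.

The next lemma is a form of the standard energy identity for the Cayley transform.

**Lemma 2.2** Let $0\le\beta<1$, $|s_m|\le1$, $\xi_0=0$ and $\xi_{m+1}=-\beta s_m\xi_m+g_m$. Then

$$\|g+(1-\beta)s\xi\|\le\frac2{1+\beta}\|g\|.$$

**Proof.** Put $y_m=g_m+(1-\beta)s_m\xi_m=\xi_{m+1}+s_m\xi_m$. Then

$$2g_my_m=(1+\beta)y_m^2+(1-\beta)(\xi_{m+1}^2-s_m^2\xi_m^2).$$

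Summed over $0\le m\le m_0$, the last term is nonnegative. The Cauchy–Schwarz inequality gives $2\|g\|\|y\|\ge(1+\beta)\|y\|^2$. ∎

## III. THE GMSM METHOD AND ITS CONVERGENCE

Throughout, $A$ is an H₊-matrix and $\Omega_1,\Omega_2$ are positive diagonal matrices. A multi-splitting consists of splittings $A\Omega_1=M_k-N_k$ and nonnegative matrices $E_k=\operatorname{diag}(\theta_{kj})$ with $\sum_{k=1}^lE_k=I$. We write

$$D=D_A\Omega_1,\qquad B=D-A\Omega_1,\qquad \rho_J=\rho(D^{-1}|B|)<1.$$

**Method 3.1** (The GMSM method [10])

Step 1. Choose $x^{(0)}\in R^n$ and put $m=0$.

Step 2. For $k=1,\dots,l$, solve

$$(\Omega_2+M_k)x^{(m,k)}=N_kx^{(m)}+(\Omega_2-A\Omega_1)|x^{(m)}|-q.$$

Step 3. Put $x^{(m+1)}=\sum_kE_kx^{(m,k)}$ and $z^{(m+1)}=\Omega_1(|x^{(m+1)}|+x^{(m+1)})$.

Step 4. Increase $m$ by one and go to Step 2.

The vector $x^*=\frac12\big(\Omega_1^{-1}z^*-\Omega_2^{-1}(Az^*+q)\big)$ satisfies $z^*=\Omega_1(|x^*|+x^*)$ and

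$$(\Omega_2+A\Omega_1)x^*=(\Omega_2-A\Omega_1)|x^*|-q.\tag{3}$$

Put $\varepsilon^{(m)}=x^{(m)}-x^*$, $\varepsilon_k^{(m)}=x^{(m,k)}-x^*$ and $\sigma^{(m)}=|x^{(m)}|-|x^*|$. Then $\sigma^{(m)}=S_m\varepsilon^{(m)}$ for a diagonal matrix $S_m$ with $|S_m|\le I$, and

$$(\Omega_2+M_k)\varepsilon_k^{(m)}=N_k\varepsilon^{(m)}+(\Omega_2-D+B)\sigma^{(m)},\qquad \varepsilon^{(m+1)}=\sum_kE_k\varepsilon_k^{(m)}.\tag{4}$$

We say that the method *converges* if $z^{(m)}\to z^*$ R-linearly for all $q$ and $x^{(0)}$. It suffices to find a constant $c_0>1$, independent of $x^{(0)}$, with

$$\sum_{m\ge0}\|\varepsilon^{(m)}\|_2^2\le c_0\|\varepsilon^{(0)}\|_2^2.\tag{5}$$

Indeed, restarting at $x^{(m)}$ shows that the tails $t_m$ of this series satisfy $t_m\le c_0(t_m-t_{m+1})$. Hence $t_{m+1}\le(1-1/c_0)t_m$.

For the first theorem we assume that each $\Omega_2+M_k$ is an H₊-matrix. This holds for H-splittings: $\langle M_k\rangle$ is then an M-matrix, and its diagonal entries satisfy $|m_{ii}|>|n_{ii}|$ and $m_{ii}-n_{ii}>0$, which force $m_{ii}>0$. Put

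$$W_k=\Omega_2+D_{M_k},\quad F_k=D_{M_k}-M_k,\quad G_k=N_k-D_{N_k},\quad C_k=\tfrac12(|F_k|+|B|-|G_k|).$$

We have $B=F_k+G_k$. So an entry of $C_k$ equals $\min(|f|,|b|)$ when the corresponding entries $f,b$ of $F_k,B$ have the same sign, and it is zero otherwise.

Next put

$$P_k=(D-\Omega_2)W_k^{-1}=\operatorname{diag}(\beta_{kj}),\qquad \bar\beta_j=\sum_k\theta_{kj}\beta_{kj},\qquad \mathcal J=\{j:0<\beta_{kj}<1\text{ for all }k\}.$$

For $j\in\mathcal J$, the number $t_{kj}=\theta_{kj}(1-\beta_{kj})/(1-\bar\beta_j)$ lies in $[0,1]$. Let $Q_k$ and $\Theta_k$ be the diagonal matrices with $j$-th entries

$$\beta_{kj}\qquad\text{and}\qquad\frac{2t_{kj}\bar\beta_j}{1+\bar\beta_j}$$

for $j\in\mathcal J$, and with zero entries for $j\notin\mathcal J$. Both lie between $0$ and $I$. Finally, define

$$\begin{gathered}U_k=\langle\Omega_2+M_k\rangle+C_k\Theta_k,\qquad V_k=|N_k|+|B|+|F_k||P_k|-2C_kQ_k,\\ \widehat L=\sum_kE_k\big(|P_k|+U_k^{-1}V_k\big).\end{gathered}\tag{6}$$

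**Theorem 3.1** Let $A$ and all $\Omega_2+M_k$ be H₊-matrices.

(1) We have $0\le\widehat L\le L$. If $L$ is irreducible and $E_kC_kQ_k\ne0$ for some $k$, then $\rho(\widehat L)<\rho(L)$.

(2) If $\rho(\widehat L)<1$, then Method 3.1 converges, and for every $j$

$$\Big(\sum_{m\ge0}|x_j^{(m)}-x_j^*|^2\Big)^{1/2}\le\big((I-\widehat L)^{-1}|x^{(0)}-x^*|\big)_j.\tag{7}$$

**Proof.** (1) Since $0\le C_k\le|F_k|$ and $C_k\le|B|$, we have $V_k\ge0$, and $U_k=W_k-|F_k|+C_k\Theta_k$ is a Z-matrix. Lemma 2.1 gives $0\le U_k^{-1}\le\langle\Omega_2+M_k\rangle^{-1}$. Thus $\widehat L\ge0$.

From $|\Omega_2-A\Omega_1|=W_k|P_k|+|B|$ we obtain

$$L=\sum_kE_k\Big(|P_k|+\langle\Omega_2+M_k\rangle^{-1}(V_k+2C_kQ_k)\Big).$$

Hence $L-\widehat L\ge2\sum_kE_kW_k^{-1}C_kQ_k\ge0$, and Lemma 2.1(3) applies.

(2) Put $g_k=\varepsilon_k+P_k\sigma$, $\gamma_k=[g_k]$ and $\bar P=\sum_kE_k|P_k|$. Since $\bar P\le\widehat L$, the diagonal entries of $\bar P$ are below one. Define

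$$v=(I-\bar P)^{-1}\Big(|\varepsilon^{(0)}|+\sum_kE_k\gamma_k\Big).$$

By (4), $[\varepsilon]\le|\varepsilon^{(0)}|+\bar P[\varepsilon]+\sum_kE_k\gamma_k$. Therefore

$$[\sigma]\le[\varepsilon]\le v,\qquad[\varepsilon_k]\le\gamma_k+|P_k|v.$$

The main step is the following bound for $y_k=\varepsilon_k+\sigma=g_k+(I-P_k)\sigma$:

$$[y_k]\le(I-\Theta_k)\gamma_k+(I+|P_k|-2Q_k)v.\tag{8}$$

We prove it one component at a time and drop the component index $j$.

Case I: $j\notin\mathcal J$. Here (8) is the triangle inequality.

Case II: $j\in\mathcal J$. By (4),

$$\varepsilon^{(m+1)}=-\bar\beta s_m\varepsilon^{(m)}+\sum_i\theta_ig_i^{(m)}.$$

Let $\xi$ be the sequence of Lemma 2.2 for $\bar\beta$, these $s_m$ and the input $g_k$. Then $\xi'=\varepsilon-\theta_k\xi$ obeys the displayed recursion with the term $i=k$ removed. So

$$\|\xi'\|\le\frac{|\varepsilon^{(0)}|+\sum_{i\ne k}\theta_i\gamma_i}{1-\bar\beta}=v-\frac{\theta_k\gamma_k}{1-\bar\beta}.$$

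Moreover,

$$y_k=(1-t_k)g_k+t_k\big(g_k+(1-\bar\beta)s\xi\big)+(1-\beta_k)s\xi'.$$

Lemma 2.2 now gives

$$\|y_k\|\le\Big(1-2t_k+\frac{2t_k}{1+\bar\beta}\Big)\gamma_k+(1-\beta_k)v,$$

which is (8).

Let $\widetilde C_k$ be $C_k$ with the signs of $B$ attached. Then $|F_k-\widetilde C_k|=|F_k|-C_k$ and $|B-\widetilde C_k|=|B|-C_k$. The first equation in (4) reads

$$W_kg_k=N_k\varepsilon+(F_k-\widetilde C_k)\varepsilon_k+(B-\widetilde C_k)\sigma+\widetilde C_ky_k.$$

Consequently,

$$W_k\gamma_k\le|N_k|v+(|F_k|-C_k)(\gamma_k+|P_k|v)+(|B|-C_k)v+C_k[y_k].$$

Inserting (8) and collecting terms gives $U_k\gamma_k\le V_kv$, so $\gamma_k\le U_k^{-1}V_kv$. The definition of $v$ then yields $v\le|\varepsilon^{(0)}|+\widehat Lv$. Hence $[\varepsilon]\le(I-\widehat L)^{-1}|\varepsilon^{(0)}|$. Letting $m_0\to\infty$ proves (7), and (5) follows. ∎

The theorem has a consequence that requires no matrix inversion. Put

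$$\Lambda=\min(\Omega_2,D),\qquad\Gamma_k=(I-Q_k)(I-\tfrac12\Theta_k)\le I.$$

**Corollary 3.2** Let $A$ and all $\Omega_2+M_k$ be H₊-matrices. Method 3.1 converges if some $u>0$ satisfies

$$\Lambda u>\big(D_{N_k}^-+|G_k|+C_k\Gamma_k\big)u,\qquad k=1,\dots,l.\tag{9}$$

If $D_{M_k}=D$ for all $k$, then

$$\Gamma_k=\Lambda\big(E_kD^{-1}+2(I-E_k)(\Lambda+D)^{-1}\big).\tag{10}$$

**Proof.** We have $W_k(I-|P_k|)-|D_{N_k}|=2(\Lambda-D_{N_k}^-)$ and $|F_k|+|B|=2C_k+|G_k|$. These identities give

$$U_k(I-|P_k|)-V_k=2\big(\Lambda-D_{N_k}^--|G_k|-C_k\Gamma_k\big).$$

Thus (9) implies $(|P_k|+U_k^{-1}V_k)u<u$ for all $k$. So $\widehat Lu<u$, and Theorem 3.1 applies.

If all $D_{M_k}=D$, then $P_k=(D-\Omega_2)(D+\Omega_2)^{-1}$, the set $\mathcal J$ consists of the indices with $(\Omega_2)_{jj}<D_{jj}$, and $t_{kj}=\theta_{kj}$. Substitution gives (10). ∎

**Corollary 3.3** Let $l=1$ and $A\Omega_1=M-N$, where $A$ and $M$ are H₊-matrices and $D_M=D$. Method 3.1 converges if

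$$\rho\big(\langle M\rangle^{-1}|N|D\Lambda^{-1}\big)<1.$$

**Proof.** The Z-matrix $\langle M\rangle-|N|D\Lambda^{-1}$ has a nonnegative inverse, so it maps some $w>0$ to a positive vector. By (10), $\Gamma_1=\Lambda D^{-1}$. Since $C_1\le|F_1|$, the vector $u=D\Lambda^{-1}w$ satisfies (9). ∎

**Remark:** 1. Theorem 3.1 of [10] asserts convergence for H-splittings when

$$\Omega_2u_k>Du_k-(\langle M_k\rangle-|N_k|)u_k$$

for vectors $u_k>0$ with $(\langle M_k\rangle-|N_k|)u_k>0$. This is false if $u_k$ may depend on $k$. Take $n=2$, $A=\Omega_1=\Omega_2=I$, $q=0$ and

$$M_1=M_2^T=\begin{pmatrix}1&-2\\0&1\end{pmatrix},\qquad E_1=\operatorname{diag}(1,0),\qquad E_2=\operatorname{diag}(0,1).$$

Both splittings are H-splittings, and the condition holds for every admissible $u_k$. But one step maps $(x_1,x_2)$ to $-(x_2,x_1)$. From $x^{(0)}=e$, the vectors $z^{(m)}$ alternate between $0$ and $2e$.

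2. With a common vector $u$, the conditions of [10] amount to

$$\Lambda u>(2D_{N_k}^-+|G_k|+|F_k|)u.$$

This implies (9). Condition (9) halves the first term and replaces $|F_k|$ by $C_k\Gamma_k$. The gain of $\widehat L$ over $L$ comes from entries of $\Omega_2$ below those of $D$; for $\Omega_2\ge D$ we have $\widehat L=L$.

3. Let the splittings be H-compatible with $D_{M_k}=D$, and let $\Omega_2=\omega D$, $0<\omega\le1$. Then

$$I-L=2\sum_kE_k\langle\Omega_2+M_k\rangle^{-1}(\omega D-|B|).$$

If $\omega\le\rho_J$, a Perron vector $u$ of $D^{-1}|B|$ satisfies $Lu\ge u$. So the usual test requires $\omega>\rho_J$.

Suppose that $|F_k|u=aDu$ and $|N_k|u=bDu$ for some $u>0$, so that $\rho_J=a+b$. Then (9) holds for arbitrary weights if

$$\frac{2a}{1+\omega}+\frac b\omega<1,$$

and for $l=1$ if $\omega>b/(1-a)$. For $a=0.3$ and $b=0.1$, the lower bound on $\omega$ falls from $0.4$ to $0.2$ and to $1/7$, respectively.

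The next theorem does not need H-splittings. It uses the iteration matrix of the linear multi-splitting method for $\Omega_2+A\Omega_1$,

$$K=\sum_kE_k(\Omega_2+M_k)^{-1}N_k.$$

**Theorem 3.4** Let $A$ be an H₊-matrix, let $\Omega_2=\omega D$ with $0<\omega\le1$, and let all $\Omega_2+M_k$ be nonsingular. Suppose that

$$|B|u\le\mu Du,\qquad|K|u\le\kappa u\tag{11}$$

for some $u>0$, $0<\mu<1$ and $\kappa\ge0$. Put

$$\bar\omega=\max\big(\omega,\sqrt{1-\mu}\big),\qquad\psi(\delta)=\frac{1+\delta}{\omega-\delta}\Big(1+\frac{\mu\omega}{1-\mu-\omega\delta}\Big).$$

(1) Method 3.1 converges if

$$\kappa\Big(1+\frac{\mu\bar\omega}{1-\mu}\Big)<\omega.\tag{12}$$

(2) If $\omega^2\ge1-\mu^2$, $0<\delta<(1-\mu)/\omega$ and $\kappa\psi(\delta)<1$, then for all $q$ and $x^{(0)}$

$$z^{(m)}-z^*=O(\tau^m),\qquad\tau=\frac{1-\delta}{1+\delta}.$$

**Proof.** Define $\hat\varepsilon^{(m)}$ by $(\Omega_2+A\Omega_1)\hat\varepsilon^{(m)}=(\Omega_2-A\Omega_1)\sigma^{(m)}$. This definition and (4) give

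$$\begin{gathered}w:=(1+\omega)\hat\varepsilon+(1-\omega)\sigma=D^{-1}B(\hat\varepsilon+\sigma),\\ \varepsilon^{(m+1)}=\hat\varepsilon^{(m)}+K(\varepsilon^{(m)}-\hat\varepsilon^{(m)}).\end{gathered}\tag{13}$$

For part (1), put $\delta=0$ and $\tau=1$. In both parts $\delta<\omega$. We use the norm $\|a\|_\tau=(\sum_{m=0}^{m_0}\tau^{-2m}a_m^2)^{1/2}$.

Let $a_j,a_j',b_j,y_j$ be the norms of the $j$-th components of $\varepsilon,\sigma,\hat\varepsilon,\hat\varepsilon+\sigma$, each divided by $u_j$. Note that $a_j'\le a_j$. Put

$$Y=\max_jy_j,\quad Z=\max_j(a_j+b_j),\quad c=\max_j\frac{|x_j^{(0)}-x_j^*|}{u_j},\quad H=(1+\delta)(\kappa Z+c).$$

By (11) and (13), $\|w_j\|_\tau\le\mu Yu_j$ and $\tau a_j\le b_j+\kappa Z+c$. Multiplying the second inequality by $1+\delta$ gives

$$a_j-b_j\le\delta(a_j+b_j)+H.\tag{14}$$

Since $\delta<1$, this also holds with $a_j'$ in place of $a_j$.

The definition of $w$ gives $(1+\omega)b_j\le\mu Y+(1-\omega)a_j$, that is, $\omega(a_j+b_j)\le\mu Y+a_j-b_j$. With (14), we get

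$$(\omega-\delta)Z\le\mu Y+H.\tag{15}$$

To bound $Y$, choose $j$ with $y_j=Y$, and put $\Sigma=a_j'+b_j$ and $\Delta=a_j'-b_j$. Then $|\Delta|\le Y\le\Sigma$ and $\Delta\le\delta\Sigma+H$. The norm comes from an inner product, so

$$\|w_j\|_\tau^2/u_j^2=(1+\omega)^2b_j^2+(1-\omega)^2a_j'^2+(1-\omega^2)(Y^2-a_j'^2-b_j^2).$$

Rewriting the right side in two ways, we obtain

$$\begin{aligned}\mu^2Y^2&\ge(\omega\Sigma-\Delta)^2+(1-\omega^2)(Y^2-\Delta^2)\\&=(\Sigma-\omega\Delta)^2-(1-\omega^2)(\Sigma^2-Y^2).\end{aligned}\tag{16}$$

(1) Here $\Delta\le H$, and we use the first form in (16).

Case I: $\Delta\le\omega Y$. Then $\omega\Sigma-\Delta\ge\omega Y-\Delta\ge0$, so

$$\mu^2Y^2\ge(\omega Y-\Delta)^2+(1-\omega^2)(Y^2-\Delta^2)=(Y-\omega\Delta)^2.$$

Thus $Y\le\omega H/(1-\mu)$.

Case II: $\Delta>\omega Y$. Then $Y\ge\Delta>0$ and $1-\omega^2\ge1-\Delta^2/Y^2$. So $\mu^2Y^4\ge(Y^2-\Delta^2)^2$, and $Y\le H/\sqrt{1-\mu}$.

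In both cases $Y\le\bar\omega H/(1-\mu)$. By (15),

$$Z\le\frac1\omega\Big(1+\frac{\mu\bar\omega}{1-\mu}\Big)(\kappa Z+c).$$

Under (12), $Z$ is at most a constant multiple of $c$, uniformly in $m_0$ and $x^{(0)}$. This proves (5).

(2) Since $1-\omega^2\le\mu^2$, the second form in (16) gives $(\Sigma-\omega\Delta)^2\le\mu^2\Sigma^2$. Hence $(1-\mu)\Sigma\le\omega\Delta\le\omega\delta\Sigma+\omega H$, and

$$Y\le\Sigma\le\frac{\omega H}{1-\mu-\omega\delta}.$$

By (15), $Z\le\psi(\delta)(\kappa Z+c)$. So $Z$ is bounded uniformly in $m_0$, which gives $\varepsilon^{(m)}=O(\tau^m)$. ∎

We now apply the theorem to overlapping blocks.

**Definition 3.1** A multi-splitting has *overlap* $r\ge0$ if the following holds for each $k$. Row $i$ of $N_k$ is zero whenever the directed graph of $A$ contains a path of length less than $r$ (possibly zero) from some $j$ with $\theta_{kj}>0$ to $i$.

This holds, for example, if $M_k$ is obtained from $A\Omega_1$ by keeping the diagonal and the principal submatrix on all indices within distance $r$ of the support of $E_k$.

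**Corollary 3.5** Let $A$ be an H₊-matrix with $\rho_J>0$. Let the splittings be H-compatible with $D_{M_k}=D$, let the multi-splitting have overlap $r$, and let $\Omega_2=\omega D$ with $0<\omega\le1$.

(1) Method 3.1 converges if

$$\omega(1+\omega)^{r+1}>\frac{\rho_J^{r+1}}{1-\rho_J}.$$

(2) If $\omega=\sqrt{1-\rho_J^2}$ and $\big(\rho_J/(1+\omega)\big)^{r+1}\le(1-\rho_J)/9$, then

$$z^{(m)}-z^*=O\Big(\exp\big(-m\sqrt{(1-\rho_J)/2}\big)\Big).$$

**Proof.** For $\rho_J<\mu<1$, choose $u>0$ with $|B|u\le\mu Du$. Put $t=\mu/(1+\omega)$ and

$$R_k=\frac{D^{-1}|F_k|}{1+\omega},\qquad R_k'=\frac{D^{-1}|N_k|}{1+\omega}.$$

H-compatibility gives $|F_k|+|N_k|=|B|$. Hence $R_ku\le tu$ and $R_k'u\le tu-R_ku\le t(I-R_k)u$. The overlap gives $E_kR_k^pR_k'=0$ for $p<r$. By the Neumann series,

$$|K|u\le\sum_kE_kR_k^r(I-R_k)^{-1}R_k'u\le t^{r+1}u.$$

So (11) holds with $\kappa=t^{r+1}$. By continuity, it suffices to check the strict inequalities of Theorem 3.4 at $\mu=\rho_J$.

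Part (1) follows from $1+\mu\bar\omega/(1-\mu)\le1/(1-\mu)$.

In part (2), $\omega^2\ge1-\mu^2$ for all $\mu\ge\rho_J$. Take $\delta=(1-\rho_J)/(2\omega)\le\omega/2$. At $\mu=\rho_J$,

$$\psi(\delta)\le\frac3\omega+\frac{6\rho_J}{1-\rho_J}<\frac9{1-\rho_J},$$

so $\kappa\psi(\delta)<1$. Finally, $\tau\le\exp(-2\delta)$ and $2\delta\ge\sqrt{(1-\rho_J)/2}$. ∎

It remains to see how far these conditions could be relaxed. We say that the method *fails* if $z^{(m)}\not\to z^*$ for some $q$ and $x^{(0)}$.

**Theorem 3.6** (1) Let $A\Omega_1=M-N$ be an H-splitting with $D_M=D$. Suppose that $\Omega_2\le D$ and that the condition of Corollary 3.3 is violated. Then the method fails for an H-compatible splitting of an H₊-matrix of order $2n$. In it each index is duplicated with its entries of $D$ and $\Omega_2$, and no weighted off-diagonal row sum of $|M|$ or $|N|$ is increased.

(2) Corollary 3.2 becomes false if the constant $2$ in (10) is replaced by a smaller one, even for $n=4$, $l=2$ and H-compatible splittings.

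(3) Let $0<\mu<1$, $\sqrt{1-\mu}\le\omega\le1$, $0\le\delta<(1-\mu)/\omega$ and $\kappa=1/\psi(\delta)$. There is a problem with $n=3$ and $\Omega_2=\omega D$ that satisfies (11) and has an orbit $z^{(m)}-z^*=(-\tau)^mp$, where $p\ne0$ and $\tau=(1-\delta)/(1+\delta)$.

(4) Let $0<\mu<1$, $\omega>0$ and $\omega(1+\omega)^{r+1}\le\mu^{r+1}$. Then the method fails for an M-matrix with $\rho_J\le\mu$ and a multi-splitting as in Corollary 3.5.

**Proof.** All the constructed problems have $\Omega_1=I$. By (3), $q$ can be chosen so that $x^*$ is any prescribed vector with entries $\pm1$. As long as $\|\varepsilon^{(m)}\|_\infty<1$, the recursion (4) is then linear, with $\sigma=\operatorname{diag}(x^*)\varepsilon$. Thus a small multiple of any bounded orbit of this linear recursion is a true error sequence.

(1) Put $F=D-M$ and $\eta=\rho(\langle M\rangle^{-1}|N|D\Omega_2^{-1})\ge1$. Let $w\ge0$ be a Perron vector, and put $p=D\Omega_2^{-1}w$. Define

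$$\widetilde M=\begin{pmatrix}D&-|F|\\0&D-|F|\end{pmatrix},\qquad\widetilde N=-\frac1\eta\begin{pmatrix}|N|&0\\|N|&0\end{pmatrix},\qquad\widetilde\Omega=\begin{pmatrix}\Omega_2&0\\0&\Omega_2\end{pmatrix}.$$

This splitting is H-compatible, and its row sums with weights $(u,u)$ are as stated. In particular, $\widetilde M-\widetilde N$ is an H₊-matrix.

Take $x^*=(e,-e)$ and $\varepsilon=(p,w)$. By (4), one step maps $\varepsilon$ to $-\varepsilon$ exactly when

$$\widetilde M(\varepsilon-\sigma)+(\widetilde\Omega+\widetilde N)(\varepsilon+\sigma)=0.$$

Both blocks of the left side equal $2(\langle M\rangle w-\eta^{-1}|N|p)=0$. Since $p\ne0$, the method fails.

(2) Let $\Pi$ be the $2\times2$ exchange matrix, and let $0<b\le a$ and $a+b<1$. Take $A=I-B$ and

$$B=\begin{pmatrix}b\Pi&-aI\\-aI&b\Pi\end{pmatrix},\qquad N_1=\begin{pmatrix}0&-bI\\0&b\Pi\end{pmatrix},\qquad N_2=\begin{pmatrix}b\Pi&0\\-bI&0\end{pmatrix},$$

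with $E_1=\operatorname{diag}(I,0)$ and $E_2=\operatorname{diag}(0,I)$. The splittings are H-compatible, with $|F_k|e=ae$ and $|N_k|e=be$. Let $\Omega_2=\omega I$, where $\omega>0$ solves

$$\omega^2+(1-a)\omega=b(1+a-b).$$

With $\xi=(1-b)/(1+\omega)$, direct multiplication gives

$$(\omega I+M_1)(1,1,\xi,\xi)^T=(\omega I+M_2)(\xi,\xi,1,1)^T=(1+a-b)e=Ae.$$

For $x^*=e$, equation (4) reads $\varepsilon_k=\varepsilon-2(\omega I+M_k)^{-1}A\varepsilon$. So one step maps $e$ to $-e$, and the method fails.

Now replace $2$ in (10) by $c<2$, where we may assume $c\ge1$. Then (9) holds with $u=e$ as soon as $\omega\le1$ and $\omega(1-ca)>b$. Choose $a$ with $c(1+a)<2$, so that $(1+a)(1-ca)>1-a$. As $b\to0$, we have $\omega/b\to(1+a)/(1-a)$. Hence the modified condition holds for small $b$, although the method fails.

(3) Take $l=1$, $A=I-B$, $x^*=(1,-1,-1)^T$ and

$$B=\mu\begin{pmatrix}0&1&0\\0&0&1\\0&1&0\end{pmatrix},\qquad K=-\kappa\begin{pmatrix}1&0&0\\1&0&0\\1&0&0\end{pmatrix}.$$

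This $K$ arises from $M=(\omega I+A)(I-K)^{-1}-\omega I$, and (11) holds with $u=e$. Put

$$Y=\frac\omega{1-\mu-\omega\delta},\qquad Z=\frac{1+\mu Y}{\omega-\delta},\qquad v=(Z,Y,Y)^T,$$

$$\varepsilon=\tfrac12\big((1+\delta)v+e\big),\qquad\hat\varepsilon=\varepsilon-v.$$

Both sides of the first equation in (13) equal $-\mu Ye$. Also $(1+\delta)\kappa Z=\kappa\psi(\delta)=1$. So the next error is $\hat\varepsilon-\kappa Ze=-\tau\varepsilon$. The first component of $\varepsilon$ is nonzero, which proves the claim.

(4) Let $n=l=2(r+1)$, and let $\Pi$ be the cyclic shift, $(\Pi x)_i=x_{i+1}$. Take $A=I-B$ with $B=\nu\Pi$, where $0<\nu\le\mu$ is chosen below. Let $E_k$ select coordinate $k$. Let $M_k=I-F_k$, where $F_k$ keeps rows $k,\dots,k+r-1$ of $B$ (modulo $n$) and is zero elsewhere. The overlap is $r$, and the Neumann series gives $K=(B/(1+\omega))^{r+1}$.

For $x^*=e$, the iteration matrix is

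$$T=I-2(I-K)(\omega I+A)^{-1}A.\tag{17}$$

Choose $\zeta$ with $\zeta^{r+1}=-1$ and $\operatorname{Re}\zeta\le0$. Then $v=(\zeta^j)_{j=1}^n$ is an eigenvector of $T$ with eigenvalue

$$\lambda=1-\frac2h,\qquad h=\frac{1+\omega/(1-\nu\zeta)}{1+(\nu/(1+\omega))^{r+1}}.$$

We have $|\lambda|=1$ exactly when $\operatorname{Re}h=1$, that is, when

$$\omega\operatorname{Re}\frac1{1-\nu\zeta}=\Big(\frac\nu{1+\omega}\Big)^{r+1}.$$

At $\nu=0$ the left side is larger. At $\nu=\mu$ it is at most $\omega$, and hence at most the right side. So equality holds for some $\nu\in(0,\mu]$.

For this $\nu$, the orbit $\operatorname{Re}(\lambda^mv)$ has constant nonzero Euclidean norm. Indeed, either $\zeta=-1$ and $\lambda$ is real, or $v^Tv=0$. Thus the method fails. ∎

**Remark:** 1. Part (3) with $\delta=0$ shows that, for $\omega^2\ge1-\mu$, the method converges for all problems covered by Theorem 3.4 with given $\mu,\kappa$ if and only if

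$$\kappa\Big(\frac1\omega+\frac\mu{1-\mu}\Big)<1.$$

Suppose that this holds, that $\kappa>0$ and that $\omega^2\ge1-\mu^2$. The function $\psi$ increases to infinity on $[0,(1-\mu)/\omega)$, so $\kappa\psi(\delta_*)=1$ has a unique root there. The worst-case asymptotic convergence factor is then exactly $(1-\delta_*)/(1+\delta_*)$. These statements concern all splittings obeying (11); the extremal one need not be an H-splitting.

2. No entrywise one-step estimate can prove Corollary 3.5. In the cyclic example, take $\nu=0.9$, $\omega=0.1$ and $r=25$. Corollary 3.5(1) gives convergence. The coefficients of $I,\Pi,\Pi^2$ in (17) are $-\frac9{11}$, $\frac2{11}\cdot\frac9{11}$ and $\frac2{11}(\frac9{11})^2$. Their absolute values add up to more than one, so $\rho(|T|)>1$. Any matrix $T'$ for which $|\varepsilon^{(m+1)}|\le T'|\varepsilon^{(m)}|$ always holds satisfies $T'\ge|T|$, and hence $\rho(T')>1$.

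3. The new parameter values can give faster convergence. Let $A$ be an M-matrix with $z^*>0$, and use exact solves, $M_k=A\Omega_1$. For $\omega>\rho_J$, the local iteration matrix has the eigenvalue

$$\frac{\omega-1+\rho_J}{\omega+1-\rho_J}>2\rho_J-1.$$

As $\rho_J\to1$, this requires at least of order $(1-\rho_J)^{-1}$ steps per digit. Corollary 3.5(2) gives order $(1-\rho_J)^{-1/2}$ asymptotically, with an overlap of order $(1-\rho_J)^{-1/2}\log\frac1{1-\rho_J}$. This counts synchronous steps, not arithmetic. For exact solves and symmetric positive definite matrices, the corresponding choice of parameter is known from [16, 18].

## IV. CONCLUSION

For H₊-matrices, estimating sums of squared errors enlarges the convergence domain of the GMSM method beyond the test $\rho(L)<1$, with arbitrary weighting matrices. For $\Omega_2=\omega D$ with $0<\omega\le1$ and the bounds (11), the worst-case threshold is determined exactly when $\omega^2\ge1-\mu$, and the worst-case convergence factor when $\omega^2\ge1-\mu^2$. For H-compatible splittings that keep the diagonal, overlap reduces the required lower bound on $\omega$ geometrically. We have not determined the exact threshold for $\omega^2<1-\mu$, nor the best constant in Corollary 3.5(1).
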